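# Global and superlinear convergence of a safeguarded BFGS method for symmetric nonlinear equations under a hidden coercivity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $g(x)=0$ in $\mathbb R^n$ whose Jacobian is symmetric and bounded by $M$, but may be indefinite, and singular away from the solution $x^*$. Positive definiteness is replaced by the global inequality $g(x)^TS(x-x^*)\ge m\|x-x^*\|^2$, where the matrix $S$ is unknown, $\|S\|\le1$ and $m\le1\le M$. A norm descent BFGS method with a cutting-plane safeguard reduces the residual by a factor $\varepsilon$ in $O(n^2\ln(2\kappa/\varepsilon))$ evaluations of $g$, where $\kappa=M/m$. Every deterministic method needs $\Omega(n^2/\ln^2n)$ evaluations in the worst case, even when $\kappa$ and $1/\varepsilon$ are polynomial in $n$. If $S$ lies in a known linear space of dimension $p$, the factor $n^2$ in the upper bound becomes $n+p$. If the Jacobian is also Hölder continuous at $x^*$, the convergence is Q-superlinear, with an explicit rate whose starting time is logarithmic in $\kappa$ and in the Hölder constant. The method also converges globally and superlinearly under the hypotheses of Yuan and Lu, without their assumption on the generated matrices.

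*Keywords:* BFGS method; Symmetric nonlinear equations; Cutting planes; Global convergence; Superlinear convergence; Evaluation complexity

## 1. Introduction

Quasi-Newton methods solve smooth problems quickly without derivative matrices. For minimization, their convergence theory is classical [2], and explicit rates have been found in recent years [5–8]. Much less is known about rates for equations with an indefinite Jacobian.

We consider the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g$ is continuously differentiable and $\nabla g(x)$ is symmetric for every $x$. Stationarity conditions of minimization and saddle point problems have this form. Only values of $g$ are available. The BFGS update of a positive definite matrix $B$ by a pair with $s^Ty>0$ is

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{1.2}$$

Yuan and Lu [1] combine (1.2) with backtracking on $\|g\|$ along $d_k=-B_k^{-1}g(x_k)$. Their global and superlinear convergence theorems require a uniformly positive definite Jacobian. They also require Assumption B, which says that $\|(\nabla g(x_k)-B_k)d_k\|\le\epsilon\|g(x_k)\|$ for all $k$, with $\epsilon<1$.

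The first requirement excludes saddle points. The second cannot be deleted without changing the algorithm. For example, take

$$g(x)=\begin{pmatrix}1&0\\0&3\end{pmatrix}x,\qquad g(x_0)=\begin{pmatrix}2\\-1\end{pmatrix},\qquad B_0=\begin{pmatrix}5&-3\\-3&2\end{pmatrix}.$$

Then $\|g(x_0+\alpha d_0)\|^2=5+2\alpha+10\alpha^2$, and the first line search never ends.

Li and Fukushima [3] allow indefinite, uniformly nonsingular Jacobians, and Gu et al. [4] add norm descent. These results are asymptotic. Explicit global rates are known under convexity or monotonicity, in terms of the condition number $\kappa$. For strongly convex minimization, Jin, Jiang and Mokhtari [6] obtain $O(\kappa\ln(1/\varepsilon))$ iterations and, for a Lipschitz Hessian, a superlinear rate; see also [7]. The earliest start of superlinear convergence that we know for a BFGS method is $\tilde O(n+\kappa)$ iterations. It is due to Kumada, Marumo and Takeda [8], who use Hessian-vector products. Jiang and Mokhtari [9] treat strongly monotone equations, again with bounds polynomial in $\kappa$.

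Cutting-plane methods have logarithmic dependence on such constants for convex and monotone problems [10–12]. Anagnostides et al. [13] extend this to variational inequalities satisfying the one-point (Minty) condition. To apply these methods to a saddle point problem, one must know which directions are minimized and which are maximized.

Our aim is to dispense with this knowledge. Besides a bounded Jacobian, we assume that

$$g(x)^TS(x-x^*)\ge m\|x-x^*\|^2\qquad\text{for all }x\in\mathbb R^n \tag{1.3}$$

for some matrix $S$. The Jacobian may then be singular away from $x^*$, and $\|g\|$ may have local minima that are not solutions. Under these assumptions we prove the following.

1. If $S$ lies in a known linear space of dimension $p$, Algorithm 1 reduces the residual by a factor $\varepsilon$ in $O((n+p)\ln(2\kappa/\varepsilon))$ evaluations. It needs no problem constants, and $p=n^2$ is always possible.
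2. When nothing is known about $S$, this bound is optimal among deterministic methods up to a factor $\ln^3n$, for $\kappa$ and $1/\varepsilon$ equal to suitable powers of $n$.
3. If $\nabla g$ is Hölder continuous at $x^*$, the convergence is Q-superlinear. The relative residual after $k$ evaluations is at most $(K/k)^{k/6}$, with $K=\tilde O(n+p)$.
4. If $S$ and $m$ are known, Algorithm 2 needs only $O(n^2)$ operations per evaluation. Under the same Hölder condition it has $K=\tilde O(n+\min\{\kappa,n^2\})$.

Here $\tilde O$ hides logarithms of the problem constants, and the Hölder exponent is fixed. In the positive definite case $p=1$, so item 3 removes the term $\kappa$ from the starting time of [8], although the rate in [8] is faster after the start. For monotone problems with known $S$, an $\tilde O(n)$ evaluation count is classical. The main new point is the treatment of an unknown $S$, together with its nearly exact price.

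Section 2 states the algorithms. Sections 3 and 4 prove global and superlinear convergence, also under the hypotheses of [1] without Assumption B. Section 5 constructs the hard problems.

## 2. Algorithms

Write $g_0=g(x_0)$ and $\|v\|_H=(v^THv)^{1/2}$. Unmarked matrix norms are spectral. Both algorithms stop if they evaluate an exact zero of $g$, and we disregard that case.

**Algorithm 1.**

*Step 0.* Choose $x_0$ and a linear space $\mathcal L$ of $n\times n$ matrices containing a nonsingular matrix. Put $p=\dim\mathcal L$, $x:=x_0$ and $b:=1$.

*Step 1 (BFGS phase).* Put $\rho:=\|g(x)\|$ and $B:=\exp(-b/(10^4n))I$. For $i=1,2,\dots$, as long as

$$\|g(x)\|\le(b/i)^{i/2}\rho, \tag{2.1}$$

perform the following iteration.

- (a) Compute $q=g(x+g(x))-g(x)$ and solve $Bd+q=0$.
- (b) Let $s$ be $d$, shortened if necessary to the length $\Delta=(\|g(x)\|\|g_0\|)^{1/2}$. Compute $u=g(x+s)-g(x)$ and $y=g(x+u)-g(x)$.
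- (c) If $s^Ty>0$, update $B$ by (1.2). If $\|g(x+s)\|\le\frac12\|g(x)\|$, put $x:=x+s$.

*Step 2 (backtracking).* For $t=2^{-1},\dots,2^{-b}$, evaluate $q_t=g(x+tg(x))-g(x)$ and $g(x-q_t)$.

*Step 3.* Run Search 1 from $\bar x=x$, and interrupt it after $b$ evaluations.

*Step 4.* Replace $x$ by a point of least residual among $x$ and the points evaluated in Steps 2 and 3. Double $b$ and go to Step 1.

**Search 1.** A pair $\omega=(A,v)\in\mathcal L\times\mathbb R^n$ defines the affine model $\ell_\omega(z)=A(z-\bar x)+v$. Put $r=\|g(\bar x)\|$ and $|\omega|=\max\{\|A\|,\|v\|/r\}$. Start with $\mathcal K=\{\omega:|\omega|\le2\}$ and repeat:

- (a) Choose $\omega=(A,v)$, with $A$ nonsingular, such that every hyperplane through $\omega$ leaves at least a third of the volume of $\mathcal K$ on each side.
- (b) Evaluate $g$ at the zero $z=\bar x-A^{-1}v$ of this model.
- (c) Replace $\mathcal K$ by $\{\omega'\in\mathcal K:g(z)^T\ell_{\omega'}(z)\ge0\}$.

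The second algorithm is intended for a known $S$.

**Algorithm 2.** In Algorithm 1, supply a nonsingular matrix $S$ in place of $\mathcal L$, and use Search 2 in Step 3.

**Search 2.** Put $F=S^Tg$, $r=\|g(\bar x)\|$ and $T=1$. The search consists of stages. A stage sets

$$\lambda=T/16,\qquad R^2=2\lambda r^2,\qquad \beta=1/(5\sqrt T),\qquad z=\bar x,\qquad A=\lambda I,$$

and repeats the following, with $H=A^{-1}$.

- (a) Compute $\nu=\|F(z)\|_H$, $\alpha=\min\{1/4,\beta R/\nu\}$, $w=z-\alpha HF(z)$ and $y=F(w)-F(z)$.
- (b) If $\|y\|_H\le\nu/2$, put $z_+=z-\alpha HF(w)$. This step is *full* if $\alpha=1/4$, and *short* otherwise.
- (c) If $\|y\|_H>\nu/2$, take the *null* step
$$A_+=A+\beta\frac{yy^T}{\|y\|_H^2},\qquad z_+=z-\frac{\beta R}{2\|y\|_H}A_+^{-1}\bigl(F(z)+F(w)\bigr).$$

The stage ends at its $T$th full step or its $T$th null step. In the first case it *succeeds*: replace $\bar x$ by the mean of the points $w$ of the full steps, evaluate $g$ there, and halve $r$. In the second case it *fails*: double $T$.

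**Remark a.** (i) We call Steps 1–4 with $b=2^j$ *round* $j$. The residual at the current point $x$ never increases, and $B$ stays positive definite.

(ii) The differences $q$ and $y$ in Step 1 follow Li and Fukushima [3], so $B$ approximates $(\nabla g)^2$. A BFGS iteration costs three evaluations.

(iii) By Grünbaum's theorem [14], a hyperplane through the centroid of a convex body leaves at least $1/e$ of the volume on each side. Nonsingular matrices are dense in $\mathcal L$. Hence a point $\omega$ as required in Search 1 exists near the centroid.

(iv) Search 1 is the center-of-gravity method [10], applied to affine models. It rests on the fact that the left side of (1.3) is linear in $(S,Sx^*)$. A related change of variables absorbs unknown positive weights of players in [13].

(v) Search 2 combines extragradient steps [15] with Shor's space dilation along a difference of residuals [16]. The dilation is paid for by moving the center, as in ellipsoid-type methods [17]. Maintaining $A^{-1}$ and $B^{-1}$ costs $O(n^2)$ operations per evaluation.

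## 3. Global convergence

Let $\Omega=\{x:\|g(x)\|\le\|g_0\|\}$. We use either of two assumptions. The first gives convergence, and the second also gives complexity bounds.

**Assumption A′.** The set $\Omega$ is bounded, and $\nabla g$ is nonsingular on $\Omega$.

**Assumption S.** There are constants $0<m\le1\le M$, with $\kappa=M/m$, such that:

- (i) $\|\nabla g(x)\|\le M$ for all $x\in\mathbb R^n$.
- (ii) Inequality (1.3) holds for a solution $x^*$ and a matrix $S$ with $\|S\|\le1$.
- (iii) For Algorithm 1, $S\in\mathcal L$. For Algorithm 2, $S$ is the supplied matrix and $m=1$.

**Remark b.** (1) The normalization $m\le1\le M$ is obtained by weakening the constants or by scaling $g$. Obtaining $m=1$ requires a known lower bound for $m$. Assumption S implies

$$m\|x-x^*\|\le\|g(x)\|\le M\|x-x^*\|. \tag{3.1}$$

(2) Assumption A of [1] requires a bounded, uniformly positive definite Jacobian on an open convex set containing $\Omega$. It implies Assumption A′. If that set is $\mathbb R^n$, it gives (1.3) with $S=I$.

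(3) The gradient of a strongly convex–strongly concave function satisfies (1.3) with $S=\operatorname{diag}(I,-I)$. If we do not know which coordinates belong to which block, we take the diagonal matrices as $\mathcal L$, so $p=n$. If the two subspaces are unknown, we take all matrices.

(4) Let $\phi(t)=2t+3\sin t$ act coordinatewise, let $Q$ be orthogonal, and let $Z=\operatorname{diag}(\pm1)$. Then $g(x)=Q^TZ\phi(Q(x-x^*))$ satisfies S(i)–(ii) with $S=Q^TZQ$, $m=1$ and $M=5$. Its Jacobian is singular at some points, and $\|g\|$ has infinitely many local minima that are not solutions.

Let $\rho_k$ be the residual norm at the current point after $k$ evaluations, not counting $g_0$.

**Lemma 3.1.** *If the $k$th evaluation occurs in round $j$, then*

$$\rho_k\le(12\cdot2^j/k)^{k/6}\rho_0. \tag{3.2}$$

**Proof.** Split each round into two parts, Step 1 and Steps 2–4. We claim that a part with $l\ge1$ evaluations so far has multiplied the residual by at most $(3b/l)^{l/6}$.

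For Steps 2–4 this holds because $l\le3b$. For Step 1 it follows from (2.1) with $i=\lceil l/3\rceil$, since $\min\{1,(b/t)^{t/2}\}$ is nonincreasing in $t$.

Over all parts, the numbers $l$ sum to $k$, and the numbers $3b$ sum to less than $12\cdot2^j$. The weighted arithmetic–geometric mean inequality gives $\prod(3b/l)^{l/k}\le12\cdot2^j/k$. □

**Lemma 3.2.** *Let Assumption S hold and let $0<\varepsilon<1$. Search 1 finds a point with $\|g(z)\|\le\varepsilon\|g(\bar x)\|$ within $1+\frac52(n+p)\ln(6\kappa^3/\varepsilon)$ evaluations.*

**Proof.** Put $\omega^*=(mS,mS(\bar x-x^*))$ and $\delta=\varepsilon/(3\kappa^3)$. Then $\ell_{\omega^*}(z)=mS(z-x^*)$, and $|\omega^*|\le1$ by (3.1). So the initial $\mathcal K$ contains the ball $|\omega'-\omega^*|\le\delta$.

Suppose that $\|g(z)\|>\varepsilon r$, and put $e=z-x^*$. By (3.1), $r<M\|e\|/\varepsilon$. For $\omega'$ in that ball,

$$\|\ell_{\omega'}(z)-mSe\|\le\delta(\|z-\bar x\|+r)\le\delta(\|e\|+2r/m)\le\|e\|/\kappa^2.$$

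Since $M\ge1$, it follows that

$$g(z)^T\ell_{\omega'}(z)\ge(m^2-M/\kappa^2)\|e\|^2\ge0.$$

Thus the cut keeps the whole ball.

The cut is defined by a nonzero linear functional that vanishes at $\omega$, so it keeps at most $2/3$ of the volume of $\mathcal K$. After $N$ unsuccessful evaluations we therefore have $(2/3)^N\ge(\delta/2)^{n+p}$, which gives the bound. □

**Remark c.** Lemma 3.2 counts evaluations only, and centroids are expensive to compute. For a prescribed $\delta$, another cutting-plane method may be used. Choose a nonsingular model within $\delta/2$ of its test point, and translate the cut to pass through the test point. The translated cut keeps the ball of radius $\delta/2$ about $\omega^*$. With Vaidya's method [11], the search then takes $O((n+p)\ln(2n\kappa/\varepsilon))$ evaluations, with polynomial arithmetic for each.

Search 2 also profits from spectral decay, as the method of [18] does for quadratic minimization. Let $E$ be any matrix with singular values $M\ge\sigma_1\ge\dots\ge\sigma_n$ such that $\|\nabla g(x)d\|\le\|Ed\|$ for all $x$ and $d$. The algorithm does not know $E$. Define

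$$D(\lambda)=2\sum_{i:\sigma_i>\lambda}\ln\frac{\sigma_i}{\lambda},\qquad \Lambda=\min_{\lambda\ge1}\{\lambda+D(\lambda)^2\}.$$

When $m=1$, the choice $E=MI$ gives $\Lambda\le\min\{\kappa,1+4n^2\ln^2\kappa\}$.

**Lemma 3.3.** *Let Assumption S hold and let $0<\varepsilon<1$. Search 2 reduces the residual by the factor $\varepsilon$ within $O(\Lambda\ln(2\kappa/\varepsilon))$ evaluations.*

**Proof.** Consider a stage with $\|\bar x-x^*\|\le r$. This holds for the first stage by (3.1). Put $e=z-x^*$ and $V=e^TAe$, so that initially $V\le R^2/2$.

In a full or short step, expansion and (1.3) give

$$\begin{aligned}V_+&=V-2\alpha F(w)^T(w-x^*)-\alpha^2\nu^2+\alpha^2\|y\|_H^2\\&\le V-2\alpha\|w-x^*\|^2-\tfrac34\alpha^2\nu^2.\end{aligned} \tag{3.3}$$

Now consider a null step with $V\le R^2$. We have $F(z)^Te\ge0$ and

$$F(w)^Te\ge F(w)^T(z-w)=\alpha\bigl(\nu^2+y^THF(z)\bigr)\ge-\beta R\|y\|_H.$$

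With $a=F(z)+F(w)$, these inequalities give $|y^Te|\le a^Te+2\beta R\|y\|_H$. Also $|y^Te|\le R\|y\|_H$ and $\|a\|_H\le5\|y\|_H$. Since $A_+^{-1}\preceq H$,

$$V_+\le V+\beta R\frac{|y^Te|-a^Te}{\|y\|_H}+\frac{25}4\beta^2R^2\le V+\frac{0.36R^2}{T}.$$

There are at most $T$ null steps. By induction $V\le R^2$ throughout the stage, and the decreases in (3.3) sum to at most $R^2$.

A short step has $\alpha\nu=\beta R$, so there are at most $34T$ short steps. A stage therefore costs $O(T)$ evaluations. The full steps satisfy $\sum\|w-x^*\|^2\le2R^2=Tr^2/4$. Hence a successful stage returns a point within $r/2$ of $x^*$, and $\|\bar x-x^*\|\le r$ holds in every stage.

It remains to bound $T$. The ordered eigenvalues $\mu_i$ of $S^TE^TES$ satisfy $\mu_i\le\sigma_i^2$. Let $C$ have the same eigenvectors and the eigenvalues $\max\{\lambda,\mu_i/\lambda\}$. Then $C\succeq\lambda I$ and $\ln\det(C/\lambda)\le D(\lambda)$.

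Integrating the symmetric Jacobian from $z$ to $w$ gives $|v^Ty|\le\|w-z\|\|ESv\|$ for every $v$. As $A\succeq\lambda I$, a null step satisfies

$$y^TC^{-1}y\le\lambda\|w-z\|^2\le\alpha^2\nu^2\le\tfrac14\|y\|_H^2.$$

Compare $A$ with $A'=A+C-\lambda I$, which dominates both $A$ and $C$. A null step raises $\ln\det A$ by $\ln(1+\beta)\ge0.9\beta$. It raises $\ln\det A'$ by at most $\beta/4$. So failure implies $0.65\beta T\le D(T/16)$, and hence $T\le60D(T/16)^2$.

Since $D$ is nonincreasing, no stage with $T\ge60\Lambda$ fails. Thus $T<120\Lambda$ throughout, and the failed stages cost $O(\Lambda)$ in total. After $i$ successes, (3.1) bounds the residual by $\kappa2^{-i}$ times its initial value. □

Define

$$\mathcal N(\varepsilon)=\begin{cases}(n+p)\ln(2\kappa/\varepsilon)&\text{for Algorithm 1},\\ \Lambda\ln(2\kappa/\varepsilon)&\text{for Algorithm 2}.\end{cases}$$

**Theorem 3.1.** *Consider Algorithm 1 or Algorithm 2.*

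*(i) Under Assumption A′, $\rho_k\to0$.*

*(ii) Under Assumption S, for every $\varepsilon\in(0,1)$ we have $\rho_k\le\varepsilon\rho_0$ after $O(\mathcal N(\varepsilon))$ evaluations. The implied constant is absolute.*

**Proof.** (i) If there are finitely many rounds, use (3.2). Otherwise, note that $\nabla g$ is uniformly continuous near the compact set $\Omega$. Uniformly for $x\in\Omega$, as $t\to0$,

$$g(x-q_t)=\bigl(I-t\nabla g(x)^2\bigr)g(x)+o(t)\|g(x)\|.$$

The matrices $\nabla g(x)^2$ are uniformly positive definite on $\Omega$. So some fixed $t=2^{-l}$ reduces the residual by a fixed factor at every point of $\Omega$. Every round with $b\ge l$ tries this $t$.

(ii) By Lemmas 3.2 and 3.3, there is a $j$ with $2^j=O(\mathcal N(\varepsilon))$ such that completing round $j$ guarantees the required accuracy. If $\rho_k>\varepsilon\rho_0$, the $k$th evaluation therefore occurs in round $j$ or earlier. Then (3.2) gives $k\le\max\{12e\,2^j,6\ln(1/\varepsilon)\}$. □

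## 4. Superlinear convergence

We add the smoothness assumption used in [1]. Restricting its exponent to $(0,1]$ loses no generality.

**Assumption C.** For each solution $x^*$ there are $M_3,\varrho_0>0$ and $\gamma\in(0,1]$ such that

$$\|\nabla g(x)-\nabla g(x^*)\|\le M_3\|x-x^*\|^\gamma\qquad\text{whenever }\|x-x^*\|\le\varrho_0.$$

Under Assumption A′ or S, the matrix $J=\nabla g(x^*)$ is nonsingular. Let its singular values lie in $[m,M]$, with $m\le1\le M$ and $\kappa=M/m$. Under Assumption S we use the constants of that assumption, which is possible by (3.1). Put

$$\varrho=\min\left\{\varrho_0,\left(\frac{\gamma}{3\cdot10^4\kappa M_3}\right)^{1/\gamma}\right\},\qquad \varepsilon_*=\frac{\min\{1,\varrho/\|g_0\|\}^2}{16\kappa^2}.$$

Call $x$ *close* if $\|x-x^*\|\le\varrho$ and $\|g(x)\|\le\varepsilon_*\|g_0\|$.

We use the function $\psi(X)=\operatorname{tr}X-\ln\det X-n\ge0$ of Byrd and Nocedal [2]. It is turned into a rate by the arithmetic–geometric mean inequality, as in [5,6].

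**Lemma 4.1.** *Let Assumption C hold and let $J$ be nonsingular. Repeat iteration (a)–(c) of Step 1, starting from a close point $x^0$ and any positive definite $B$. Put $b_*=300(2\psi(J^{-1}BJ^{-1})+1)$. Then the iterates satisfy*

$$\|g(x^i)\|\le(b_*/i)^{i/2}\|g(x^0)\|\qquad(i\ge1). \tag{4.1}$$

*Eventually every step is the unshortened step $d$ and is accepted, and $x^i\to x^*$ Q-superlinearly.*

**Proof.** At a close point, $\|x-x^*\|\le2\kappa\|g(x)\|$ and $\|g(x)\|\le\Delta/(4\kappa)$. Moreover $4\kappa\Delta\le\varrho$. It follows that $\|u\|\le2\kappa\Delta$ and that all three evaluation points lie within $4\kappa\Delta$ of $x^*$. In particular, all iterates are close.

After $l$ accepted steps, $4\kappa\Delta\le2^{-l/2}\varrho$. On the ball of this radius,

$$3\kappa\|\nabla g-J\|\le\eta:=10^{-4}\gamma\,2^{-l\gamma/2}.$$

Put $\hat s=Js$, $\hat d=Jd$, $\hat y=J^{-1}y$, $\hat q=J^{-1}q$ and $\hat B=J^{-1}BJ^{-1}$. Since $J$ is symmetric, this change preserves (1.2), and $\hat B\hat d=-\hat q$. Integrating the Jacobian in the definitions of $q$, $u$ and $y$ gives

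$$\|\hat q-g(x)\|\le\eta\|g(x)\|,\qquad\|u-\hat s\|\le\eta\|\hat s\|,\qquad\|\hat y-\hat s\|\le\eta\|\hat s\|. \tag{4.2}$$

Thus $s\ne0$ and $s^Ty>0$, so the update is always made. Define

$$t=\frac{\hat s^T\hat B\hat s}{\|\hat s\|^2},\qquad\tau=\frac{\|\hat B\hat s\|^2}{\hat s^T\hat B\hat s}\ge t,\qquad h=(\tau-t)+(t-1-\ln t)\ge0.$$

The trace of (1.2), the identity $\det\hat B_+=\det\hat B\cdot\hat s^T\hat y/\hat s^T\hat B\hat s$, and (4.2) yield

$$\psi(\hat B_+)-\psi(\hat B)=\frac{\|\hat y\|^2}{\hat s^T\hat y}-1-\ln\frac{\hat s^T\hat y}{\|\hat s\|^2}-h\le5\eta-h. \tag{4.3}$$

Call an iteration *good* if $h\le1/300$. In that case $t\le3/2$, so $(t-1)^2\le3(t-1-\ln t)$. Hence

$$\chi^2:=\frac{\|(\hat B-I)\hat d\|^2}{\|\hat d\|^2}=t(\tau-t)+(t-1)^2\le3h\le0.01.$$

It follows that $\|\hat d\|\le\|\hat q\|/0.9\le1.2\|g(x)\|$. Therefore $\|d\|\le\Delta$ and $s=d$. Writing

$$g(x+s)=(g(x)-\hat q)+(\hat q+\hat d)+(u-\hat d),$$

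we obtain $\|g(x+s)\|\le(1.2\chi+3\eta)\|g(x)\|$. A good step is thus accepted, and its squared residual ratio is at most $9(h+\eta)$.

In any other iteration the squared ratio is at most $1<300h$. In all cases,

$$\|g(x^{i+1})\|^2\le300(h_i+\eta_i)\|g(x^i)\|^2. \tag{4.4}$$

Each good iteration increases $l$. So the numbers $\eta_i$ of the good iterations sum to at most $10^{-4}\gamma/(1-2^{-\gamma/2})\le4\cdot10^{-4}$. The other iterations satisfy $\eta_i\le0.03h_i$.

Let $\psi_0$ be the initial value of $\psi(\hat B)$. Summing (4.3) over any initial segment gives $0.85\sum h_i\le\psi_0+0.002$. Consequently

$$\sum_{i\ge0}(h_i+\eta_i)\le2\psi_0+1.$$

Together with (4.4) and the arithmetic–geometric mean inequality, this proves (4.1). It also shows that $h_i+\eta_i\to0$. Thus all late iterations are good, and the residual ratios tend to zero. Near $x^*$, residuals are comparable with distances to $x^*$, so the convergence is Q-superlinear. □

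**Lemma 4.2.** *Let Assumption C hold and let $J$ be nonsingular. A BFGS phase that starts at a close point with $b\ge2\cdot10^4(1+n\ln\kappa)$ never ends.*

**Proof.** The initial matrix satisfies $B\preceq m^2I$. Hence $\psi_0\le10^{-4}b+2n\ln\kappa$, and

$$8b_*\le0.48b+9600n\ln\kappa+2400\le b.$$

Test (2.1) is automatic for $i\le b$. For $i>b$, inequality (4.1) bounds the squared residual ratio before iteration $i$ by

$$\left(\frac{b_*}{i-1}\right)^{i-1}\le\left(\frac b{4i}\right)^{i-1}\le\left(\frac bi\right)^i.$$

So the test is always passed. □

**Theorem 4.1.** *Let Assumption C hold, together with Assumption A′ or Assumption S. Then Algorithms 1 and 2 perform finitely many rounds. In the last BFGS phase the unit step is eventually always accepted, and the iterates converge Q-superlinearly to a solution.*

*Under Assumptions S and C, moreover,*

$$\rho_k\le(K/k)^{k/6}\rho_0\quad\text{for all }k\ge1,\qquad K=O\bigl(\mathcal N(\varepsilon_*)+n\ln\kappa\bigr), \tag{4.5}$$

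*with an absolute implied constant.*

**Proof.** Under Assumption A′ the solutions are isolated points of the compact set $\Omega$, so there are finitely many. By compactness, every point with a sufficiently small residual is close to one of them. Under Assumption S, (3.1) shows that $\|g(x)\|\le\varepsilon_*\|g_0\|$ already makes $x$ close.

By Theorem 3.1, $\rho_k\to0$. Infinitely many rounds would therefore contradict Lemma 4.2. The last round has an infinite BFGS phase, and this phase reaches a close point. Lemma 4.1, applied with the matrix current at that moment, gives the first assertions.

Now let Assumption S hold. By Lemmas 3.2 and 3.3, there is a $j$ with $2^j=O(\mathcal N(\varepsilon_*)+n\ln\kappa)$ such that round $j$, if it is reached, satisfies the hypotheses of Lemma 4.2. All evaluations thus occur in rounds $0,\dots,j$, and (3.2) gives (4.5). □## 5. Hard problems

We now show that the factor $n^2$ is unavoidable, up to logarithms, when $S$ is unknown. The method is given very noisy values of a random affine map, and these values are then realized by a smooth gradient map. Gaussian matrices are used for lower bounds on linear systems in [19]. Here the noise limits the information in each answer, while leaving it in the half-space required by (1.3).

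We use three published results.

**(T)** Tropp [20, Theorem 2.3]. Let $\zeta_j$ be independent standard normal variables. Let $D_j$ be symmetric $d\times d$ matrices determined by $\zeta_1,\dots,\zeta_{j-1}$. The probability that, for some $k$, both $\lambda_{\min}(\sum_{j\le k}\zeta_jD_j)\le-t$ and $\|\sum_{j\le k}D_j^2\|\le v$ hold is at most $d\,e^{-t^2/(2v)}$.

**(D)** Jain, Sah and Sawhney [21]. For a real $n\times n$ matrix $A$ and $0<\delta<1/2$, there is a real matrix within $\delta\|A\|$ of $A$ that is diagonalized by a complex matrix $V$ with $\|V\|\|V^{-1}\|\le(n/\delta)^{O(1)}$.

**(W)** Wells [22]. Finite data $(x_i,f_i,v_i)$ are the values and gradients of a function on $\mathbb R^n$ with an $L$-Lipschitz gradient if, for all $i,j$,

$$\left|f_i-f_j-\tfrac12(v_i+v_j)^T(x_i-x_j)\right|\le\tfrac L4\|x_i-x_j\|^2-\tfrac1{4L}\|v_i-v_j\|^2.$$

Throughout this section $n$ is large, $N=\lfloor10^{-7}n^2/\ln^2n\rfloor$ and $\sigma^2=n/(100\ln n)$.

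**Lemma 5.1.** *Let $W\in\mathbb R^{n\times(n+1)}$ and $\xi_1,\dots,\xi_N\in\mathbb R^n$ have independent standard normal entries. Put $a_i=Wz_i+\sigma\xi_i$, where the unit vector $z_i$ is determined by $a_1,\dots,a_{i-1}$. With positive probability,*

$$\|W\|\le3\sqrt n,\qquad\|a_i\|\le n,\qquad a_i^TWz_i\ge n/8\qquad(1\le i\le N). \tag{5.1}$$

**Proof.** Given $a_1,\dots,a_i$, the rows of $W$ are independent Gaussian vectors with a common covariance $\Sigma_i$. Let $W_i$ be the conditional mean. Gaussian conditioning gives $W_0=0$, $\Sigma_0=I$ and

$$W_i=W_{i-1}+\zeta_ib_i^T,\qquad\Sigma_i=\Sigma_{i-1}-b_ib_i^T,\qquad b_i=\frac{\Sigma_{i-1}z_i}{(\sigma^2+z_i^T\Sigma_{i-1}z_i)^{1/2}}.$$

Here the innovations $\zeta_i$ are independent $\mathcal N(0,I_n)$ vectors. Note that $\|b_i\|\le1/\sigma$ and $\sum b_ib_i^T\preceq I$. Expanding,

$$W_i^TW_i+n\Sigma_i=nI+Y_i+\sum_{j\le i}(\|\zeta_j\|^2-n)b_jb_j^T, \tag{5.2}$$

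where $Y_i=\sum_{j\le i}(W_{j-1}^T\zeta_jb_j^T+b_j\zeta_j^TW_{j-1})$. With probability $1-o(1)$, every $\|\zeta_j\|^2$ is at least $0.9n$. The last sum in (5.2) is then at least $-0.1nI$.

The matrix $Y_i$ has the form required in (T). Its coefficients are $wb_j^T+b_jw^T$, where $w^T$ runs over the rows of $W_{j-1}$. The square of such a coefficient is at most $2\|b_j\|^2ww^T+2\|w\|^2b_jb_j^T$. So the sum of all the squares has norm at most

$$2N\sigma^{-2}\max_j\|W_j\|^2+2\max_j\|W_j\|_F^2. \tag{5.3}$$

The sequence $W_j$ is a martingale, with $\mathbb E\|W_N\|^2\le\mathbb E\|W\|^2\le9n$ and $\mathbb E\|W_N\|_F^2\le nN/\sigma^2$. By Doob's inequality, (5.3) is at most $v=200nN/\sigma^2$ with probability at least $0.8$.

For $t=n/10$, the bound in (T) is at most $(n+1)n^{-5/2}$. Hence, with probability at least $0.8-o(1)$,

$$W_i^TW_i+n\Sigma_i\succeq0.8nI\qquad\text{for all }i\le N. \tag{5.4}$$

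Condition on $a_1,\dots,a_{i-1}$, and suppose that the inequality in (5.4) holds at index $i-1$. Then $Wz_i$ is Gaussian with covariance at most $I$, and its mean squared norm is at least $0.8n$. By Gaussian concentration, $\|Wz_i\|\ge\sqrt n/2$ except with probability $e^{-\Omega(n)}$.

The vector $\xi_i$ is independent of $(W,z_i)$. Thus $\sigma\xi_i^TWz_i\ge-\frac14\sqrt n\|Wz_i\|$ except with probability $n^{-3}$. These two estimates give $a_i^TWz_i\ge n/8$.

The first two bounds in (5.1) fail with exponentially small probability. A union bound completes the proof. □

The next lemma shows that finitely many values of a Lipschitz map are always consistent with a symmetric Jacobian of moderate size.

**Lemma 5.2.** *Let $G:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, $L>0$, and let $x_1,\dots,x_N$ be given. There is $\varphi\in C^\infty(\mathbb R^n)$ with $\nabla\varphi(x_i)=G(x_i)$ for all $i$ and $\|\nabla^2\varphi\|\le6LN^2$.*

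**Proof.** Discard repeated points, and take a Euclidean minimum spanning tree. Define $f_i$ by integrating $G$ along the tree from $x_1$ to $x_i$.

Put $d=\|x_i-x_j\|$. Each edge of the tree path from $x_j$ to $x_i$ has length at most $d$, so the path has length at most $Nd$. Consequently

$$\left|f_i-f_j-\tfrac12(G(x_i)+G(x_j))^T(x_i-x_j)\right|\le LN^2d^2.$$

Thus (W) applies with the constant $5LN^2$.

Mollify the resulting function. This preserves the Lipschitz bound on its gradient, and changes the gradients at the points $x_i$ by arbitrarily small vectors. Correct these errors by adding affine functions multiplied by fixed smooth bumps with disjoint supports. For a sufficiently fine mollification, the correction has Hessian norm at most $LN^2$. □

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds for all large $n$. Consider any deterministic method that starts at $0$ and accesses $g$ only through its values. There is a $C^\infty$ map $g$ with symmetric Jacobian, satisfying S(i)–(ii) with $m=1$ and $M\le n^c$, such that*

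$$\|g(x)\|\ge n^{-2}\|g(0)\|$$

*at each of the first $\lfloor10^{-7}n^2/\ln^2n\rfloor$ evaluation points.*

**Proof.** Below, "poly" denotes a quantity bounded by a power of $n$ with an absolute exponent. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$.

*The answers.* Let $x_1=0,x_2,\dots,x_N$ be the evaluation points. Put $z_i=(x_i,1)/\langle x_i\rangle$, and generate $a_i$ as in Lemma 5.1. Define

$$\chi_j(x)=\max\left\{0,1-\frac{n^2\|x-x_j\|}{\langle x_j\rangle}\right\},\qquad G(x)=\langle x\rangle\sum_{j=1}^Na_j\chi_j(x)\prod_{l<j}(1-\chi_l(x)).$$

Since $\chi_i(x_i)=1$, the vector $G(x_i)/\langle x_i\rangle$ is a convex combination of vectors $a_j$ with $j\le i$ and $\|z_j-z_i\|\le2n^{-2}$. In particular, it is known at time $i$.

We answer the $i$th evaluation with $n^{c_1}G(x_i)$. The absolute constant $c_1$ is specified at the end, and no estimate below depends on it. Fix an outcome satisfying (5.1). Then $G$ has a polynomial Lipschitz constant, because $\langle x\rangle\|\nabla\chi_j(x)\|\le2n^2$ almost everywhere.

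*The matrix and the solution.* Write $W=[A_0,v]$, with $A_0$ square. Apply (D) and then add a small real multiple of $I$. This gives a real matrix $A=V\operatorname{diag}(\lambda_j)V^{-1}$ with

$$\|A-A_0\|\le\tfrac1{100},\qquad\|V\|\|V^{-1}\|\le\text{poly},\qquad|\operatorname{Re}\lambda_j|\ge\tfrac1{800n}.$$

Let $P$ be the real part of $V^{-*}\operatorname{diag}(\operatorname{sign}\operatorname{Re}\lambda_j)V^{-1}$. It is symmetric, and for real $d$,

$$d^TPAd=\sum_j|\operatorname{Re}\lambda_j|\,|(V^{-1}d)_j|^2.$$

After rescaling $P$, we have $d^TPAd\ge\|d\|^2$ and $\|P\|\le\text{poly}$. In particular $\|A^{-1}\|\le\text{poly}$. Put

$$x^*=-A^{-1}v,\qquad\ell(x)=A(x-x^*),\qquad f_0(x)=\tfrac12(x-x^*)^TP(x-x^*).$$

Then $\|x^*\|\le\text{poly}$, $\|[A,v]\|\le4\sqrt n$ and $\nabla f_0(x)^T\ell(x)\ge\|x-x^*\|^2$. By (5.1),

$$G(x_i)^T\ell(x_i)\ge\left(\tfrac n8-\tfrac n{100}-6n^{-1/2}\right)\langle x_i\rangle^2\ge\langle x_i\rangle^2. \tag{5.5}$$

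As $\|G(x_i)\|\le n\langle x_i\rangle$, this implies

$$\|x_i-x^*\|\ge\frac{\langle x_i\rangle}{4n^{3/2}},\qquad\|G(x_i)\|\ge\frac1{4\sqrt n}\ge n^{-2}\|G(0)\|. \tag{5.6}$$

*Interpolation.* Apply Lemma 5.2 to $G-\nabla f_0$, obtaining $\varphi$ with $\|\nabla^2\varphi\|\le\text{poly}$. The fields $\nabla f_0$, $\nabla\varphi$ and $\ell$ have polynomial Lipschitz constants, and their norms are at most $\text{poly}\cdot\langle x\rangle$.

By (5.5) and (5.6), we can therefore choose $\delta_1\le1/2$, with $1/\delta_1\le\text{poly}$, such that on each ball $\mathcal B_i=\{x:\|x-x_i\|\le\delta_1\langle x_i\rangle\}$,

$$\min\{\nabla f_0^T\ell,\ (\nabla f_0+\nabla\varphi)^T\ell\}\ge n^{-4}\langle x\rangle^2. \tag{5.7}$$

*Localization.* We must confine the correction $\varphi$ to these balls while keeping positivity. Divide the outer half of the radius of $\mathcal B_i$ into $N+1$ equal intervals. One of the corresponding open annuli contains no evaluation point.

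Let $\eta_i$ be a smooth radial cutoff that falls from $1$ to $0$ across this annulus. Then $\nabla\eta_i(x_j)=0$ for all $j$, and $\|\nabla^l\eta_i\|\le\text{poly}/\langle x_i\rangle^l$ for $l=1,2$.

Put $w_i=\delta_2\langle x_i\rangle^2$ and $\theta_i(t)=w_i\tanh(t/w_i)$, with $\delta_2\in(0,1)$ to be chosen. Starting with $\varphi_0=\varphi$, define

$$\varphi_i=\varphi_{i-1}-\eta_i\,\theta_i\bigl(\varphi_{i-1}-\varphi_{i-1}(x_i)\bigr).$$

Its gradient is

$$\nabla\varphi_i=(1-\eta_i\theta_i')\nabla\varphi_{i-1}-\theta_i\nabla\eta_i. \tag{5.8}$$

Since $\theta_i'(0)=1$, induction gives $\nabla\varphi_i(x_j)=0$ for $j\le i$. Since $0\le\theta_i'\le1$ and $|\theta_i|\le w_i$, induction also gives

$$\nabla\varphi_i=t_i\nabla\varphi+r_i,\qquad0\le t_i(x)\le1,\qquad\|r_i(x)\|\le i\,\delta_2\cdot\text{poly}\cdot\langle x\rangle. \tag{5.9}$$

The polynomial here does not depend on $i$ or $\delta_2$. Choose $\delta_2$, with $1/\delta_2\le\text{poly}$, so that $|r_N^T\ell|\le\frac12n^{-4}\langle x\rangle^2$.

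Now differentiate (5.8), using (5.9) and $|\theta_i''|\le1/w_i$. The Hessian of $\varphi_{i-1}$ is multiplied by a number in $[0,1]$. Every other term is supported in $\mathcal B_i$ and is polynomially bounded. Hence $\|\nabla^2\varphi_N\|\le\text{poly}$.

*The map.* Let $f=f_0+\varphi-\varphi_N$. Then $\nabla f(x_i)=G(x_i)$ and $\|\nabla^2f\|\le\text{poly}$. Outside the balls, $f=f_0$. Inside them, (5.7) and (5.9) give $\nabla f^T\ell\ge\frac12n^{-4}\langle x\rangle^2$. So, with $S=A/\|A\|$,

$$\nabla f(x)^TS(x-x^*)\ge n^{-c_1}\|x-x^*\|^2\qquad\text{for all }x,$$

for an absolute constant $c_1$. The map $g=n^{c_1}\nabla f$ reproduces all the answers and satisfies S(i)–(ii). The residual bound is (5.6). □

For $\kappa\le n^c$ and $\varepsilon=n^{-3}$, Algorithm 1 with $p=n^2$ needs $O(n^2\ln n)$ evaluations. Theorem 5.1 shows that this is optimal within a factor $O(\ln^3n)$.

## 6. Conclusion

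With the safeguards of Section 2, the global and superlinear convergence obtained in [1] hold without positive definiteness and without any assumption on the generated matrices. Under a global Jacobian bound and (1.3), the evaluation count is logarithmic in $\kappa$. With Hölder continuity at the solution, so is the start of the superlinear rate. For an unknown $S$, the worst-case dependence on the dimension is $n^2$ up to logarithms.

The results are theoretical: the constants have not been tuned, and no numerical experiments are reported. For positive definite problems with $\sqrt\kappa\ll n$, accelerated gradient methods may need fewer evaluations at moderate accuracy. The lower bound concerns the one-point condition (1.3). We do not know whether it persists when $S^Tg$ is required to be strongly monotone.
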